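# On the Delay Needed to Compete with DPCM on Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much delay a fixed-rate lossy source code needs in order to do as well, on every bounded individual sequence, as the best DPCM code of the same rate. Distortion is squared error. The reference class consists of all DPCM codes with $M\ge2$ bounded levels and a linear predictor of fixed order whose coefficients have $\ell_1$ norm at most $1-\delta$. It is shown that, in the limit of long sequences, the minimax expected redundancy of codes with delay $d$ and a randomized encoder is $\exp\{-\Theta(\sqrt d)\}$. The upper bound holds even if the reference decoder is driven by an optimal search over the entire sequence. The lower bound holds even for ordinary first-order DPCM with one fixed uniform quantizer. Consequently, a delay of order $\log^2N$ is necessary and sufficient for the redundancy on $N$ samples to decay as a power of $N$. By contrast, an encoder that must use a given DPCM decoder can approach the optimal search only at the rate $1/d$ in the worst case.

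## 1 Introduction

Differential pulse code modulation (DPCM) quantizes the difference between each sample and a linear prediction formed from earlier reproductions. It has no delay and few parameters. When little is known about the source, one would like a code that does as well as the DPCM code whose parameters are best for the sequence at hand. This paper determines how the attainable redundancy depends on the delay allowed to that code.

Sequential lossy coding against a reference class was introduced by Linder and Lugosi [8] for scalar quantizers. Weissman and Merhav [12] treated all finite classes of limited-delay codes with finite-memory decoders, as well as finite sets of stable DPCM codes, with redundancy $O(N^{-1/3})$. György, Linder and Lugosi [5] gave efficient schemes for scalar quantizers, and György and Neu [6] improved the rate for finite classes to $O(\sqrt{\log N/N})$.

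An extension to the whole DPCM class, at zero delay, is sketched in [12, (21)–(22)] by placing a grid on the predictor coefficients. A DPCM encoder is not continuous in its coefficients, however, and our lower bound shows that this extension fails. The results for finite classes are unaffected. For the whole class, the best valid bound known to us is the elementary $O(\log d/d)$, obtained by coding in blocks of length $d$ and sending the parameters with each block.

We show that the correct order is $\exp\{-\Theta(\sqrt d)\}$. This differs from the exponential laws known for lossless coding with delay [11] and for convex online optimization and control with predictions [7, 14]. Our problem is also related to delayed-decision encoding [1, 4] and to real-time coding with lookahead [2]. Those works concern speech or stochastic sources rather than the worst case.

The square root comes from a balance of two costs. An encoder with lookahead $d$ can face two equally good sequences of quantizer labels that differ once every $k$ samples. Since the decoder forgets exponentially fast, committing to the wrong one costs about $e^{-ck}$. On the other hand, the encoder then has about $d/k$ nearly free binary choices. It can spend them on an escape word of length about $d/k$ that announces a better reproduction. Accidental occurrences of this word cost about $e^{-cd/k}$. The two costs are equal when $k$ is of order $\sqrt d$. Most of the work in the converse is to show that no decoder makes substantially better use of these choices.

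Several devices are borrowed. Signaling by a reserved word is used in [6]. Saving rate through choices whose locations are unknown to the decoder is the idea behind wet-paper codes [3] and coding with distortion side information [10]. Hiding fresh bits in a real parameter by bisection is the standard obstruction to learning thresholds online, cf. [9]. One estimate uses Widman's hole-filling iteration [13].

Section 2 gives the definitions and Section 3 states the results. Section 4 constructs the code, and Section 5 proves the converse. Three estimates are deferred to the Appendix.

## 2 Problem Formulation

Fix integers $M\ge2$, $s\ge1$ and a number $0<\delta<1$. Write $[M]=\{1,\dots,M\}$ and $x^t=(x_1,\dots,x_t)$. Intervals of time consist of integers, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants that depend only on $M,s,\delta$ and may change from line to line.

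The source is a sequence $x\in[-1,1]^\infty$. In a *delay-$d$ code*, the $t$-th channel symbol lies in $[M]$ and is a function of $x^{t+d}$ and of the encoder's private randomness. The reproduction $\hat x_t$ is a function of the first $t$ channel symbols. The decoder has *memory* $\mu$ if $\hat x_t$ depends only on $t$ and the last $\mu+1$ of them. The cumulative distortion is $L_N(x)=\sum_{t\le N}(x_t-\hat x_t)^2$. Clipping $\hat x_t$ to $[-1,1]$ can only reduce it.

Let $\Theta$ be the set of pairs $\theta=(h,q)$ with $h\in\mathbb R^s$, $\|h\|_1\le1-\delta$ and $q\in[-1,1]^M$. The DPCM decoder with parameter $\theta$ maps a sequence of *labels* $y_t\in[M]$ to

$$\hat x_t=q_{y_t}+\sum_{i=1}^sh_i\hat x_{t-i},\qquad \hat x_t=0\ \text{ for }t\le0.\tag{1}$$

We abbreviate this as $\hat x=Hq_y$, where $H$ is a causal linear filter. The DPCM encoder chooses at each time a level nearest to $x_t-\sum_ih_i\hat x_{t-i}$, with any fixed rule for ties. Let $L_N^{\rm dpcm}(x)$ be the infimum of the resulting distortion over $\Theta$. Let

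$$L_N^{\rm tree}(x)=\min_{\theta\in\Theta}\ \min_{y\in[M]^N}\ \sum_{t\le N}\big(x_t-(Hq_y)_t\big)^2$$

be the distortion of the best decoder under a full search. The best distortion of DPCM codes with arbitrary quantizer cells lies between these two quantities. Define

$$\mathcal R_N(d)=\inf\sup_x\frac{\mathbb EL_N(x)-L_N^{\rm dpcm}(x)}N,\qquad \mathcal R^*_N(d)=\inf\sup_x\frac{\mathbb EL_N(x)-L_N^{\rm tree}(x)}N,$$

where the infima are over delay-$d$ codes, which may depend on $N$.

We use the following result [12, Theorem 1]. Let $\mathcal A$ be a finite set of deterministic delay-$d$ codes with decoder memory $\mu$ and outputs in $[-1,1]$. For every $N$, some delay-$d$ code has, on every $x$, an expected cumulative distortion that exceeds that of the best member of $\mathcal A$ by at most

$$C\big[\log|\mathcal A|\,(\log|\mathcal A|+\mu)\big]^{1/3}N^{2/3}.\tag{2}$$

It is stated there for $N$ larger than a constant times the bracket, and it is trivial for smaller $N$.

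## 3 Main Result

**Theorem 1** *For all $d\ge0$ and $N\ge1$,*

$$c\,e^{-C\sqrt d}-\frac{C(d+1)^{3/2}}N\ \le\ \mathcal R_N(d)\ \le\ \mathcal R_N^*(d)\ \le\ C\,e^{-c\sqrt d}+\frac{C(d+1)^{1/2}}{N^{1/3}}.\tag{3}$$

*The lower bound remains valid if the encoder and decoder share randomness and the reference class is reduced to first-order DPCM codes with a suitable fixed uniform quantizer.*

*Discussion:* The middle inequality is immediate. The others are proved in Sections 4 and 5. The rate of the code is exactly $\log M$, and the upper bound is uniform over all quantizers, including those with nearly coincident levels. The theorem says that the ordinary, delayless DPCM class is as hard to compete with as the full search, up to the constant in the exponent. We do not determine that constant or optimize the terms involving $N$, and we make no claim of computational efficiency.

Solving (3) for $d$ gives the following.

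**Corollary 2** *For either reference class, the least delay at which the limit superior of the redundancy, as $N\to\infty$, is at most $\varepsilon$ is $\Theta(\log^2(1/\varepsilon))$ as $\varepsilon\to0$. A delay of $\lceil C\log^2N\rceil$ gives redundancy $O(N^{-1/3}\log N)$. For each fixed $\alpha>0$, redundancy $N^{-\alpha}$ requires delay $\Omega(\log^2N)$.*

Classical delayed-decision schemes improve the encoder and keep the decoder (1). For approaching the full search, this restriction changes the answer.

**Proposition 3** *For every $\theta$, some delay-$d$ encoder driving the decoder (1) comes within $C(N/(d+1)+1)$ of the best label sequence for that decoder, on every $x$. For some $\theta$, every such encoder, even a randomized one, has expected excess distortion at least $cN/(d+1)-C$ on some $x$.*

The proof is in subsection 5.A.

## 4 The Coding Scheme

Let $K$ be a large multiple of 16, chosen below as a function of $M,s,\delta$. Let $k$ be sufficiently large in terms of $K$, and put $w=Kk^2$. In subsections A and B, the constants $c,C$ do not depend on $K$.

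### A The Base Path

Fix $\theta$. By induction, the impulse response of $H$ satisfies $|g_j|\le\rho^j$, where $\rho=(1-\delta)^{1/s}$. Also $\|H^{-1}\|\le2$. Let $G$ be convolution with $g_0,\dots,g_{k-1}$. Replacing $H$ by $G$ changes each output by at most $C\rho^k$. For large $k$,

$$\tfrac13\|f\|\le\|Gf\|\le C\|f\|,\qquad|\langle G1_i,G1_{i'}\rangle|\le C\rho^{|i-i'|}\,1\{|i-i'|<k\},\tag{4}$$

where $1_i$ is the unit impulse at $i$.

Let $B_j=((j-1)w,jw]$, and let $D_j(y)$ be the distortion of $Gq_y$ on $B_j$. The *base path* $\bar y$ is built block by block. Given $\bar y$ before $B_j$, let $y^{(j)}$ be a continuation over $B_j\cup B_{j+1}$ that minimizes $D_j+D_{j+1}$. Set $\bar y=y^{(j)}$ on $B_j$.

Let $J=\lfloor N/w\rfloor$. Let $V_j$ be the minimum of $\sum_{i\le J}D_i$ over label sequences that agree with $\bar y$ before $B_j$. The loss from committing to block $j$ is $\kappa_j=V_{j+1}-V_j$. We have $0\le\kappa_j\le Cw$ and

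$$\sum_{j\le J}D_j(\bar y)=V_1+\sum_{j\le J}\kappa_j.\tag{5}$$

### B Recovering the Loss

The next lemma shows that any appreciable loss can be recovered in the following block, with channel symbols to spare.

**Lemma 4** *There are sets $\mathcal C\subset[M]^w$ and $\mathcal V\subset\mathbb R^w$, independent of $x$, with $|\mathcal C||\mathcal V|\le M^{w-2k}$ and the following property. Suppose $j<J$ and $\kappa_j>e^{-k/2}$. Then one can follow $\bar y$ through $B_j$, use a word of $\mathcal C$ on $B_{j+1}$, and add a vector of $\mathcal V$ to the output of $G$ there, so that the distortion on $B_{j+1}$ is at most $D_{j+1}(\bar y)-\kappa_j$.*

*Proof:* Let $y=y^{(j)}$, and let $y'$ attain $V_j$. On $B_j\cup B_{j+1}$ put $u=q_{y'}-q_y$ and $e=x-Gq_y$, and let both vanish elsewhere. Shift time so that $B_{j+1}=(0,w]$. Put $D=D_{j+1}(y)$ and $\bar D=D/w$. By the optimality of $y$, we have $D\le D_{j+1}(\bar y)$.

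*Step 1: exchanging labels.* For $S\subset(-w,w-k]$, exchange the labels of $y$ and $y'$ on $S$. Let $u_S$ be the restriction of $u$ to $S$. The costs of the two paths increase by

$$\Delta(S)=\|Gu_S\|^2-2\langle e,Gu_S\rangle,\qquad\Delta'(S)=\|Gu_S\|^2+2\langle e-Gu,Gu_S\rangle.$$

Both are nonnegative by optimality, and their sum is $-2\langle Gu_S,G(u-u_S)\rangle$. Define

$$\chi(t)=\sum_{i\le t<i'<i+k}\rho^{i'-i}|u_iu_{i'}|,$$

and let $\partial S$ be the set of $t$ for which exactly one of $t,t+1$ is in $S$. By (4),

$$0\le\Delta(S),\ \Delta'(S)\le C\sum_{t\in\partial S}\chi(t).\tag{6}$$

Let $I=(w/4,3w/4]$ and $I^+=(w/8,7w/8]$. For $t\in I$, the exchange on $(-w,t]$ makes $y'$ admissible for $V_{j+1}$. Since $\chi(-w)=0$,

$$\kappa_j\le C\chi(t)\qquad(t\in I).\tag{7}$$

Call $i$ a *disagreement* if $y_i\ne y'_i$. Every $k$ consecutive times in $I$ contain a disagreement, since otherwise $\chi$ vanishes at the first of them and $\kappa_j=0$.

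*Step 2: the energy of $u$.* Let $F(v)=\sum_{v<i\le w-v}u_i^2$. For $k\le v\le w/8$ and $S=(v,w-v]$,

$$\Delta(S)\ge\tfrac12\|Gu_S\|^2-2D\ge F(v)/18-2D.$$

Also $\chi(v)+\chi(w-v)\le C[F(v-k)-F(v+k)]$. Hence (6) gives

$$F(v+k)\le C_1\,[D+F(v-k)-F(v+k)]$$

for a constant $C_1$. Thus $F(v+k)\le\lambda[D+F(v-k)]$, where $\lambda=C_1/(C_1+1)$. Iterating $Kk/16$ times,

$$\sum_{i\in I^+}u_i^2\le C_1D+4w\lambda^{Kk/16}\le C_1D+e^{-k},$$

provided $\lambda^{K/16}\le e^{-2}$ and $k$ is large. Moreover,

$$\sum_{t\in I}\chi(t)\le\sum_{\substack{i<i'\\ i,i'\in I^+}}(i'-i)\rho^{i'-i}|u_iu_{i'}|\le C\sum_{i\in I^+}u_i^2.\tag{8}$$

By (7) and the hypothesis on $\kappa_j$, we must have $D>e^{-k}$. Therefore

$$\sum_{i\in I^+}u_i^2\le CD,\qquad\kappa_j\le C\bar D.\tag{9}$$

*Step 3: many good words.* We find at least $2^{Kk/8-1}$ distinct words on $B_{j+1}$, each obtained from $y$ by an exchange on a set $S\subset I^+$ with $\Delta(S)\le k\bar D/4$. Let $a$ be a large integer depending on $K$ but not on $k$. Call $t\in I$ *quiet* if $(t-a,t+a]$ contains no disagreement.

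Suppose first that at least $w/4$ times are quiet. As in (8), the sum of $\chi$ over quiet times is at most $C\tau_aD$, where $\tau_a=\sum_{n>2a}n\rho^n$. So at least $w/8$ of them satisfy $\chi(t)\le C\tau_a\bar D$. Select $Kk/8$ of these at mutual distances at least $k$. They delimit $Kk/8-1$ intervals, each containing a disagreement. Different unions $S$ of these intervals give different words. By (6), $\Delta(S)\le CKk\tau_a\bar D$, which is at most $k\bar D/4$ when $a$ is large.

Otherwise, $I^+$ contains at least $w/(8a)$ disagreements. Put $f_i=u_i^2+\langle e,G1_i\rangle^2$. By (4) and (9), $\sum_{i\in I^+}f_i\le CD$. Hence there is a set $P$ of at least $w/(16a)$ disagreements on which $f_i\le Ca\bar D$. For $S\subset P$,

$$\Delta(S)\le C\sum_{i\in S}f_i\le Ca\bar D|S|.$$

All subsets of $P$ of size $l=\lfloor ck/a\rfloor$ therefore qualify. Their number is at least $(|P|/l)^l\ge(ck)^l$, which exceeds $2^{Kk/8}$ for large $k$.

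*Step 4: one codebook for all $x$.* The family of words in Step 3 is specified by the case, two words in $[M]^w$, and a subset of the block. So there are at most $2(2M^2)^w$ possible families. Put each word of $[M]^w$ into $\mathcal C$ independently with probability $2^{-Kk/9}$. A given family is missed with probability at most $\exp\{-2^{Kk/72-1}\}$. By the union bound and Markov's inequality, some $\mathcal C$ of size at most $2^{1-Kk/9}M^w$ meets every family.

*Step 5: the correction.* We now have a word of $\mathcal C$ with distortion in $[D,D+k\bar D/4]$. Divide the block into $Kk$ intervals of length $k$. On one of them, the error vector $v$ of this word satisfies $e^{-2k}\le k\bar D\le\|v\|^2\le Ck$.

A ball of radius $r$ in $\mathbb R^k$ has an $r/4$-net of size at most $9^k$. Let $\mathcal V$ consist of such nets for the $O(k)$ relevant dyadic radii, placed on each of the $Kk$ intervals. Some member of $\mathcal V$ is within $\|v\|/2$ of $v$. Adding it reduces the distortion by at least $3k\bar D/4$. By (9), the result is at most $D-k\bar D/2\le D-\kappa_j$ for large $k$.

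Finally, $|\mathcal V|\le CKk^29^k$. Thus $|\mathcal C||\mathcal V|\le M^{w-2k}$ if $2^{K/9}\ge10M^2$ and $k$ is large. □

### C Proof of the Upper Bound

Fix an *escape word* $\pi\in[M]^k$. Each source block is described by a message of $w$ channel symbols, of one of two kinds.

- A *plain* message consists of the labels $\bar y$ of the block. It is allowed only if it does not begin with $\pi$.
- A *special* message consists of $\pi$, an index into $\mathcal C\times\mathcal V$, and the last $k$ labels of $\bar y$ in the block.

Either kind gives the decoder the last $k$ labels of $\bar y$, which is all it needs to apply $G$ in the next block. The encoder sends the allowed message of least distortion. It does not need to know $\kappa_j$ or $y'$.

By Lemma 4, whenever the plain message is allowed, the distortion on $B_{j+1}$ is at most $D_{j+1}(\bar y)-\kappa_j+e^{-k/2}$. Otherwise it exceeds this by at most $Cw$. Since $\bar y$ does not depend on $\pi$, for each $x$ some $\pi$ forbids the plain message in at most $JM^{-k}$ blocks.

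Transmit the message for $B_j$ during $B_{j-1}$, and output zero on $B_1\cup B_2$. After clipping, this is a deterministic code with delay and decoder memory at most $3w$. By (5), its distortion for the best $\pi$ is at most

$$V_1+CNe^{-ck}+Cw.$$

Changing $h$ to $h'$ changes the impulse response of $H$ by at most $\|h-h'\|_1/\delta^2$ in $\ell_1$. Thus, for fixed labels, the decoder output is uniformly Lipschitz in $\theta$. Let $\mathcal A$ contain the codes above for all $\pi$ and all $\theta$ in an $e^{-k}$-net of $\Theta$. Then $\log|\mathcal A|\le Ck$, and on every $x$ some member has distortion at most $L_N^{\rm tree}(x)+CNe^{-ck}+Cw$. By (2),

$$\mathcal R_N^*(3Kk^2)\le Ce^{-ck}+Ck^2/N+CkN^{-1/3}.$$

The last term absorbs the middle one whenever the bound is nontrivial. Take $k=\lfloor\sqrt{d/(3K)}\rfloor$, and enlarge $C$ to cover small $d$. □

## 5 The Converse

Multiply all amplitudes by $2(M+1)$, and use the uniform quantizer with levels $1,\dots,M$. Take the first-order predictor with coefficient

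$$h=\min\{(1-\delta)/2,\ 1/(1000M^2)\}.$$

For a finitely supported sequence $r$, define

$$\Gamma(r)=\sum_{t,t'}h^{|t-t'|}r_tr_{t'}=(1-h^2)\|Hr\|^2.$$

The off-diagonal coefficients in each row sum to at most $3h$.

### A Chains of Ties

A *chain* consists of times $t_0<\dots<t_m$ and a sign $\sigma\in\{\pm1\}$. A word $a$ *carries* this chain if

$$a_{t_i}=\tfrac32\quad(i<m),\qquad a_{t_m}=1+\tfrac14\sigma(-1)^m,\qquad a_t\in[M]\ \text{ elsewhere}.$$

Put $\xi_{t_i}=\sigma(-1)^i/2$ for $i<m$, $\xi_{t_m}=\sigma(-1)^m/4$, and $\xi_t=0$ elsewhere. Then $y^*=a-\xi$ is a label word. Its entry at $t_0$ depends on $\sigma$, which $a$ reveals only at $t_m$.

**Lemma 5** *If consecutive chain times are at most $g$ apart, then every label word $y\ne y^*$ satisfies $\Gamma(a-y)\ge\Gamma(\xi)+h^g/4$.*

*Proof:* Suppose $y_t$ is not a level nearest to $a_t$. Replacing it by a nearest one lowers a diagonal term by at least $1/2$ and changes the other terms by at most $6hM^2$ in total. So it lowers $\Gamma$ by at least $1/4$.

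We may therefore assume that $a-y$ is obtained from $\xi$ by multiplying $\xi_{t_i}$ by signs $s_i$, with $s_m=1$. Then

$$\Gamma(a-y)-\Gamma(\xi)=-4\sum_{i<i':\,s_i\ne s_{i'}}h^{t_{i'}-t_i}\xi_{t_i}\xi_{t_{i'}}.$$

An adjacent pair with $s_i\ne s_{i+1}$ contributes at least $\frac12h^{t_{i+1}-t_i}$. Every other pair in the sum encloses such an adjacent pair. The pairs enclosing a given one contribute at most $3h\cdot h^{t_{i+1}-t_i}$ in absolute value. If $y\ne y^*$, at least one such adjacent pair exists. □

*Proof of Proposition 3:* For the first claim, search optimally within successive blocks of length $d+1$. By stability, the state at the start of a block changes the distortion of any label word on that block by at most $C$.

For the second claim we may assume that $d$ is large. Let $x=Ha$, where $a$ consists of chains on $d+2$ consecutive times, with independent uniform signs, separated by $d$ entries equal to 1. In each chain the encoder has $y_{t_0}\ne y^*_{t_0}$ with probability at least $1/2$. Replace all labels by nearest ones, as in Lemma 5. The terms joining different chains then total $O(h^d)$ per chain. So the expected excess in $\Gamma$ is at least $h/8-Ch^d$ per chain. Truncating the filter output at time $N$ costs $O(1)$. □

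### B The Source

By monotonicity in the delay, it suffices to treat $d=k^2$ for all sufficiently large integers $k$. Put

$$n=k^3,\qquad\eta=h^{k^2},\qquad J=\lfloor N/n\rfloor-1.$$

We may assume $J\ge1$, since otherwise the lower bound is trivial. The *zones* are $Z_j=(jn,jn+5k^2]$ for $1\le j\le J$.

Start with independent uniform $a_t\in[M]$. In each zone, independently with a probability $p$ chosen below, overwrite $a$ with a chain having $m=k$. Its sign is uniform, and its times are independent, with $t_i$ uniform on $jn+k^2+2ik+(0,k]$. Consecutive chain times are between $k$ and $3k$ apart, and $t_k-t_0>d$. All chain times are at distance at least $k^2$ from the complement of the zone. Define $\xi$ and $y^*=a-\xi$ using all the chains.

**Lemma 6** *There is a source sequence $x$, with $x_t$ a function of $a^t$ and $|x_t-(Ha)_t|\le C\eta$, on which some first-order DPCM code with our quantizer has distortion at most $\|H\xi\|^2+C\eta N$.*

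*Proof:* Given past labels $y^*$, the prediction with coefficient $h'$ is $P_t(h')=\sum_{1\le i<t}(h')^iy^*_{t-i}$. For $t\ge2$ it is strictly increasing in $h'>0$, and it varies by at most $C\eta$ on $[h,h+\eta]$.

Maintain an open interval of coefficients, initially $(h,h+\eta)$. At the first time $t_0$ of a chain, let $\bar h$ be its midpoint and put $x_{t_0}=\frac32+P_{t_0}(\bar h)$. Keep the upper half of the interval if $\sigma=1$, and the lower half otherwise. At all other times put $x_t=(Ha)_t$. The midpoint depends only on signs already revealed, so $x_t$ is a function of $a^t$.

We have $(Ha)_t-P_t(h)=a_t+\zeta_t$, where $\zeta_t=\sum_{i\ge1}h^i\xi_{t-i}$. At the start of a chain $|\zeta_t|\le\eta$, which gives the bound on $x-Ha$.

Take $h'$ in the final interval. We check by induction that its encoder chooses $y^*$. At $t_0$ this follows from the bisection. At $t_i$ with $0<i<k$, the number $\zeta_{t_i}$ has the sign of $\xi_{t_{i-1}}$ and magnitude at least $h^{3k}/4>C\eta$. So the tie is broken toward $y^*_{t_i}$. At every other time, the quantizer input is within $1/4+h+C\eta$ of $y^*_t$. The reproduction is therefore within $C\eta$ of $Hy^*$ at all times. □

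Fix any delay-$d$ code, with clipped outputs, and let $U$ denote all of its randomness, shared or private. Apply it to $x$ and put $b_t=\hat x_t-h\hat x_{t-1}$, with $\hat x_0=0$. Then $|b_t|\le C$, and $b_t$ is a function of $(a^{t+d},U)$. With $r=a-b$ on $[1,N]$, Lemma 6 gives

$$L_N(x)-L_N^{\rm dpcm}(x)\ge\frac{\Gamma(r)-\Gamma(\xi)}{1-h^2}-C\eta N-C.\tag{10}$$

### C A Single Block

Consider $n$ consecutive times containing one whole zone $Z$. In this subsection, all vectors are restricted to that block. Call $a$ *ordinary* if it carries no chain. Put

$$\beta=3.6\log k,\qquad\varepsilon=1/\lceil h^{-4k}\rceil,\qquad\Phi(r)=\Gamma(r)-\frac1{100}\sum_{t\notin Z}r_t^2.$$

The subtracted term is reserved for the block boundaries. The *summary* $W$ of $b$ is obtained by rounding to the nearest multiple of $\varepsilon$ in $Z$, and to the nearest multiple of $1/100$ outside $Z$. Define

$$X(a,W)=\inf\{\Phi(a-b):b\text{ has summary }W\}-\Gamma(\xi).$$

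For ordinary $a$, we have $X(a,W)\ge0$. The Appendix proves three estimates for every possible summary $W$.

First, if $\mathcal N$ is a set of $\nu$ ordinary words and $\mathcal N\ne\{W\}$, then

$$\beta\sum_{a\in\mathcal N}X(a,W)\ge\nu\log\nu+\varepsilon^2\nu.\tag{11}$$

Second, for a positive constant $C_0$ and with $W$ held fixed,

$$M^n\,\mathbb E\big[e^{-\beta X(a,W)}\,\big|\,a\text{ carries a chain}\big]\le e^{C_0k}.\tag{12}$$

Third, if $W\in[M]^n$ and $a$ carries a chain, then

$$X(a,W)\ge\tfrac14h^{3k}\,1\{W_{t_0}\ne y^*_{t_0}\}-Ck^2\varepsilon.\tag{13}$$

None of these involves $p$. We now set $\tau=\varepsilon^3$ and $p=\tau e^{-C_0k}$. Entropy is denoted by $\mathbb H$.

**Lemma 7** *Let $a\mapsto W(a)$ be a deterministic map into the possible summaries, with $W_t(a)$ depending only on the entries of $a$ up to time $t+d$. Then*

$$\beta\,\mathbb EX(a,W(a))+\mathbb H(W(a))\ge n\log M+ph^{3k}/10.$$

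*Proof:* For each value $W$, let $\mathcal N$ be the set of ordinary words mapped to it. Put $\nu=|\mathcal N|$ and $S_0=\sum_{a\in\mathcal N}X(a,W)$. Let $E_W$ be the event that $a$ carries a chain and $W(a)=W$. Define

$$\omega_0=(1-p)\nu,\qquad\omega_1=M^n\Pr(E_W),\qquad\omega=\omega_0+\omega_1,$$

$$\omega_2=M^n\Pr(E_W,\ W_{t_0}\ne y^*_{t_0}),\qquad S_1=M^n\,\mathbb E[X(a,W);E_W].$$

Since $\sum_W(\omega-\nu)=0$, the left side of the claim, minus $n\log M$, equals $M^{-n}\sum_WF_W$, where

$$F_W=(1-p)\beta S_0+\beta S_1-\omega\log\omega+\omega-\nu.$$

By (12) and Jensen's inequality, $\beta S_1\ge\omega_1\log(\omega_1/\tau)$. By the log-sum inequality,

$$\omega_0\log\omega_0+\omega_1\log(\omega_1/\tau)\ge\omega\log\frac\omega{1+\tau}\ge\omega\log\omega-\tau\omega.$$

Using $p\le\tau$, we obtain

$$F_W\ge(1-p)(\beta S_0-\nu\log\nu)+\omega_1/2-2\tau\nu.\tag{14}$$

If $\mathcal N\ne\{W\}$, then (11) and (14) give $F_W\ge\omega_1/2$. If $\mathcal N=\{W\}$ and $\omega_1\ge8\tau$, then (14) gives $F_W\ge\omega_1/4$. In the remaining case, $\nu=1$, $W\in[M]^n$ and

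$$-\omega\log\omega+\omega-1\ge-(\omega_1-p)^2\ge-8\tau\omega_1-p^2,$$

and we bound $S_1$ by (13). In every case,

$$F_W\ge\tfrac14h^{3k}\omega_2-(C\beta k^2\varepsilon+8\tau)\omega_1-p^2\nu.$$

Changing the sign of a chain changes $y^*_{t_0}$ but not $W_{t_0}(a)$, because $t_k>t_0+d$. Hence $M^{-n}\sum_W\omega_2\ge p/2$. Summing over $W$,

$$M^{-n}\sum_WF_W\ge p\big(h^{3k}/8-C\beta k^2\varepsilon-8\tau-p\big)\ge ph^{3k}/10$$

for large $k$. □

### D Proof of the Lower Bound

Choose an offset $o=ik^2$ with $6\le i\le k-1$. For $1\le j\le J$, let block $j$ be $((j-1)n+o,\,jn+o]$. It contains $Z_j$, at distance at least $k^2$ from its ends. Call its last $k^2$ times its *strip*.

Let $A$ be the expectation of $\sum r_t^2$ over the times $t\le N$ outside all zones. Strips belonging to different offsets are disjoint and avoid the zones. We can therefore choose $o$ so that the strips contribute at most $A/(k-6)$ to $A$.

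Let $W^{(j)}$ be the summary on block $j$, and let $X_j$ be the corresponding value of $X$. Let $\mathcal G_j$ consist of $U$ and the entries of $a$ outside block $j$. The block is independent of $\mathcal G_j$, so Lemma 7 applies conditionally:

$$\beta\,\mathbb EX_j+\mathbb H(W^{(j)}\mid\mathcal G_j)\ge n\log M+ph^{3k}/10.\tag{15}$$

Given $U$, all the summaries are determined by $(J+1)n$ channel symbols. Given $\mathcal G_j$, the summaries preceding block $j$ are determined except on the strip of block $j-1$. The chain rule therefore gives

$$(J+1)n\log M\ge\sum_j\mathbb H(W^{(j)}\mid\mathcal G_j)-\sum_{t\in\text{strips}}\mathbb H(W_t\mid a_t).\tag{16}$$

On a strip, $W_t$ takes at most $C$ values, and $\pi_t:=\Pr(W_t\ne a_t)\le200^2\,\mathbb Er_t^2$. Apply Fano's inequality together with $\pi\log(e/\pi)\le\Lambda\pi+e^{-\Lambda}$, taking $\Lambda=2\log(1/p)\le Ck$. This yields

$$\mathbb H(W_t\mid a_t)\le Ck\,\mathbb Er_t^2+p^2.$$

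So the last sum in (16) is at most $CA+Jk^2p^2$. Combining (15) and (16), for large $k$,

$$\beta\sum_j\mathbb EX_j+CA\ge Jph^{3k}/20-n\log M.\tag{17}$$

Now split $\Gamma(r)$ and $\Gamma(\xi)$ over the blocks and the two leftover intervals. Bound the terms joining different pieces by $2|r_tr_{t'}|\le r_t^2+r_{t'}^2$. This costs at most $3hr_t^2$ at a time outside the zones, and at most $C\eta$ at a time inside them. Since $1/100-3h\ge1/200$,

$$\mathbb E[\Gamma(r)-\Gamma(\xi)]\ge\sum_j\mathbb EX_j+A/200-C\eta N.$$

For large $k$, the number $\beta/200$ exceeds the constant in (17). Hence

$$\mathbb E[\Gamma(r)-\Gamma(\xi)]\ge\frac{Jph^{3k}}{20\beta}-Cn-C\eta N.$$

Here $J\ge N/n-2$ and $p\ge e^{-Ck}$, whereas $\eta=h^{k^2}$. By (10), the redundancy averaged over our source sequences is at least $e^{-Ck}-Ck^3/N$. Some individual sequence attains at least this average. Taking $k$ to be the larger of $\lceil\sqrt d\,\rceil$ and a sufficiently large constant completes the proof of Theorem 1. □

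## Appendix: The estimates used in Lemma 7

*Proof of (11):* We have $\Phi(r)\ge0.98\|r\|^2$. Let $\beta'=3.5\log k$. For a time $t$ and a level $l$, let $r_t(l)$ be the distance from $l$ to the rounding cell of $W_t$. Put

$$z_t=\sum_{l\in[M]}\exp\{-0.98\,\beta'r_t(l)^2\}.$$

If $W_t$ is within $1/50$ of a level, then every other level has $r_t(l)\ge0.975$ and contributes at most $k^{-3}$. Otherwise every level has $r_t(l)\ge0.015$, and $z_t\le1/2$ for large $k$. In both cases

$$z_t\le1+Mk^{-3}.\tag{A 1}$$

Since $n=k^3$, it follows that $\sum_{a\in[M]^n}e^{-\beta'X(a,W)}\le e^M$. By Jensen's inequality,

$$\beta'\sum_{a\in\mathcal N}X(a,W)\ge\nu\log\nu-M\nu.$$

At most one ordinary word has $|a_t-W_t|<1/2$ for all $t$, and every other one has $X(a,W)\ge1/5$. If $\nu\ge2$, this gives $(\beta-\beta')\sum_{a\in\mathcal N}X(a,W)\ge(M+1)\nu$ for large $k$, and (11) follows. If $\mathcal N=\{a\}$ with $a\ne W$, then $X(a,W)\ge0.98\,\varepsilon^2/4$, which suffices. The case $\nu=0$ is trivial. □

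*Proof of (12):* Let $T$ be the set of $t\in Z$ at which $W_t$ is farther than $1/\beta$ from every level. For $t\in T$, every $r_t(l)$ is at least $1/\beta-\varepsilon/2$. The two cases leading to (A 1) now give

$$z_t\le\max\{e^{-0.9/\beta}+Mk^{-3},\,1/2\}\le e^{-1/(2\beta)}\qquad(t\in T).\tag{A 2}$$

Let $\ell=\lceil\log k\rceil$, so that $h^\ell\le1/\beta$. Call a time *exposed* if it is within distance $\ell$ of $T$. Let $a$ carry a chain, let $b$ have summary $W$, and put $r=a-b$.

If $t$ is an unexposed chain time, then $|\xi_t|-2/\beta\le|r_t|\le M$. For $0<|t'-t|\le\ell$, the number $r_{t'}$ is within $2/\beta$ of an integer, so $|r_{t'}|\le2/\beta+2r_{t'}^2$. The off-diagonal terms of $\Gamma(r)$ that involve $t$ therefore have total absolute value at most

$$C/\beta+4Mh\sum_{0<|t'-t|\le\ell}r_{t'}^2.$$

These neighborhoods are disjoint. Bound all remaining off-diagonal terms by $2|r_tr_{t'}|\le r_t^2+r_{t'}^2$. Also, $\Gamma(\xi)\le\|\xi\|^2+Ckh^k$. If $m_1$ denotes the number of exposed chain times, we obtain

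$$X(a,W)\ge0.98\sum_{t\text{ off the chain}}r_t(a_t)^2-\frac{m_1}4-\frac{Ck}\beta.$$

Average first over the entries off the chain, using (A 1), (A 2) and $e^{\beta/4}=k^{0.9}$. The left side of (12) is at most

$$M^{k+1}e^{Ck}\,e^{-|T|/(2\beta)}\,\mathbb E\,k^{0.9m_1}.$$

The chain times are independent and uniform on disjoint sets of size $k$, and at most $(2\ell+1)|T|$ times are exposed. Hence

$$\mathbb E\,k^{0.9m_1}\le\exp\{(2\ell+1)|T|k^{-0.1}\}\le e^{|T|/(2\beta)}$$

for large $k$. □

*Proof of (13):* Let $b$ have summary $W\in[M]^n$. Replacing $b$ by $W$ on $Z$ changes $\Phi(a-b)$ by at most $Ck^2\varepsilon$. All entries of $a-b$ now have magnitude at most $M$.

Next, replace each label in $Z$ that is not nearest to $a_t$ by a nearest one. As in Lemma 5, each replacement lowers $\Phi$ by at least $1/4$. Afterwards, the part of $a-b$ in $Z$ is supported on the chain, so its interaction with the part outside $Z$ is $O(\eta)$. The outside part contributes a nonnegative amount to $\Phi$. By Lemma 5, the part in $Z$ contributes at least $\Gamma(\xi)$.

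If $W_{t_0}\ne y^*_{t_0}$, then either the label at $t_0$ was replaced, or Lemma 5 supplies an additional $h^{3k}/4$. Since $\eta\le\varepsilon$, this proves (13). □
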